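# On the Singularities of the Unconditional Maximum Likelihood DoA Cost Function in Uniform Linear Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual closed-form cost function of Unconditional Maximum Likelihood (UML) Direction of Arrival (DoA) estimation is almost surely finite at any fixed set of directions. This paper asks whether it is finite at all of them simultaneously. We consider a uniform linear array with $K$ sources, $M\ge 2K$ sensors and $N$ Gaussian snapshots, and use the extension of Mestre and Vallet when $N<K$. The cost function takes the value $-\infty$ with positive probability if and only if $K/2+1\le N\le 3K/2-1$. Throughout this window, the probability tends to one as $K$ and $M$ grow proportionally, provided that $M/K$ exceeds a large constant times the condition number of the observation covariance.

We then study consistency for well separated sources with bounded, nondegenerate covariance, when $\lim M/K>2$ and the search runs over well conditioned steering matrices. UML is consistent if $\lim K/N\notin[2/3,2]$. If this limit lies in $(2/3,2)\setminus\{1\}$ and $M/K$ is large as above, every global minimizer is inconsistent. Constraining the source covariance to be positive semidefinite gives consistency for every limiting ratio $K/N$.

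**Index Terms.** Unconditional Maximum Likelihood, DoA Estimation, Consistency, Random Matrix Theory, Second Moment Method.

## I. Introduction

Maximum likelihood methods are the reference for direction finding when snapshots are scarce. Their unconditional version models the sources as Gaussian and eliminates the source covariance and the noise power in closed form [1], [2]. What remains is a function of the DoAs, whose global minimizer is taken as the estimate.

This closed form ignores the fact that a covariance matrix must be positive semidefinite. Bresler [3] solved the constrained problem, at the price of one eigendecomposition per candidate DoA vector. Suzuki and Chen [4], in the work closest to our question, pointed out that omitting the constraint can produce spurious global solutions. Unbounded Gaussian likelihoods are also known in structured covariance estimation [5]. We know of no result that determines the sample sizes at which the UML cost function is unbounded, or the probability that this happens.

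Mestre and Vallet [6] studied the UML cost function when the numbers of sensors $M$, snapshots $N$ and sources $K$ are comparable. They extended it to $N<K$, and obtained its deterministic equivalent and its Gaussian fluctuations at finitely many points. They conjectured that the estimator is consistent, and noted that a proof would need uniform convergence.

The objective of this paper is to decide a prior question: does this cost function have a finite minimum? It contains the logarithms of the singular values of a $K\times N$ complex matrix. Such a matrix loses rank under $2|K-N|+2$ real conditions, and the search has $K$ real parameters. Singularities may therefore be expected when $K\ge 2|K-N|+2$, that is,

$$\frac K2+1\le N\le \frac{3K}2-1. \tag{1}$$

For uniform linear arrays with $M\ge2K$, we show that (1) is exactly the range in which singularities have positive probability. If $M/K$ is large and little signal power leaks into some angular sector, they occur with high probability, up to the endpoints of (1). Adding snapshots can thus destroy the estimator. Under the assumptions of Section II-C, we also prove the UML consistency conjecture for limiting ratios outside the window, and disprove it inside.

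Dimension counts are familiar from identifiability theory [7], but they do not show that a random system of real equations is likely to have a solution. Second moment arguments do so for rotationally invariant systems [8], [9]. Our system lacks this invariance, and our bound on the normalized variance does not tend to zero at fixed $M/K$. We close this gap with a zero-one law for Gaussian functionals (Lemma 4).

Section II presents the model and the three main results. They are proved in Sections III, IV and V, and Section VI concludes. The lemmas are proved in the appendices.

## II. UML Cost Functions and Main Results

### A. Signal model

Angles belong to the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $|\omega-\omega'|$ denotes the distance on $\mathbb T$. The steering vector is

$$a(\omega)=M^{-1/2}[1,e^{\mathrm i\omega},\dots,e^{\mathrm i(M-1)\omega}]^T.$$

A DoA vector $\theta$ has $K$ distinct components, and $A(\theta)=[a(\theta_1),\dots,a(\theta_K)]$. Let $U_\theta$ be an orthonormal basis of its range, $P_\theta=U_\theta U_\theta^H$ and $P_\theta^\perp=I-P_\theta$. Throughout, $M\ge2K$ and

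$$\tilde K=\min(K,N),\qquad m=\max(K,N),\qquad \Delta=|K-N|.$$

The observations are $Y=R^{1/2}X$, where $X$ is $M\times N$ with independent $\mathcal{CN}(0,1)$ entries and

$$R=\sigma^2I+R_s,\qquad R_s=A(\bar\theta)P_sA^H(\bar\theta),\qquad P_s\ge0,\quad\sigma^2>0.$$

Let $\hat R=YY^H/N$, and let $\hat\alpha_1(\theta)\ge\dots\ge\hat\alpha_K(\theta)$ be the eigenvalues of $U_\theta^H\hat RU_\theta$. The UML cost function of [6] is

$$\hat\eta_U(\theta)=\frac{M-\tilde K}{M}\log\frac{\operatorname{tr}[P_\theta^\perp\hat R]}{M-\tilde K}+\frac1M\sum_{k=1}^{\tilde K}\log\hat\alpha_k(\theta). \tag{2}$$

For $N\ge K$ this is the classical criterion. The exact, constrained criterion is

$$\hat\eta_E(\theta)=\frac1M\inf\big\{\log\det\Sigma+\operatorname{tr}[\Sigma^{-1}\hat R]:\ \Sigma=A(\theta)PA^H(\theta)+sI,\ P\ge0,\ s>0\big\}.$$

We call $\theta$ *singular* if $\operatorname{rank}A^H(\theta)Y<\tilde K$. The matrices $Y$ with $P_\theta^\perp Y=0$ for some $\theta$ depend on only $K+2KN<2MN$ real parameters. Hence, almost surely, $\hat\eta_U=-\infty$ exactly at the singular points.

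The following inequality of Ingham type (see [10]) fixes two constants used below.

**Lemma 1.** *There are absolute constants $\lambda_0\in(0,1)$ and $C_0$ with the following property. Consider $K\ge2$ pairs $\{\theta_k,\theta_k'\}$ such that points from different pairs are at distance at least $C_0/M$. Then $A^H(\theta)A(\theta)\ge\lambda_0I$ and, for all $x,y\in\mathbb C^K$,*

$$\|A(\theta)x+A(\theta')y\|^2\ge\lambda_0\sum_k\min(1,M^2|\theta_k-\theta'_k|^2)\,|y_k|^2 .$$

*Proof:* See Appendix A.

### B. Existence of singular points

**Theorem 1.** *If (1) fails, there is almost surely no singular point. If (1) holds, every nonempty open set of DoA vectors contains a singular point with positive probability.*

*Proof:* See Section III.

With four sources, for example, the cost function is almost surely finite everywhere if $N\le2$ or $N\ge6$, but not if $N=3,4,5$. The undersampled experiment in [6], with $M=10$, $K=4$ and $N=3$, falls in this window.

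To quantify the probability, let $\ell(\omega)=a^H(\omega)R_sa(\omega)/\sigma^2$ be the normalized signal power that leaks into the direction $\omega$. For a closed arc $J$ of length $|J|\in(0,2\pi]$, define

$$\varepsilon(J)=\frac1{|J|}\int_J\ell(\omega)\,d\omega+\frac{K}{M|J|}\Big(1+\sup_J\ell\Big).$$

Let $P_{\rm sing}(J)$ be the probability that some singular $\theta$ has all its components in $J$ and satisfies $A^H(\theta)A(\theta)\ge\lambda_0I$.

**Theorem 2.** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds whenever (1) is satisfied and $\varepsilon=\varepsilon(J)\le\varepsilon_0$.*

*(i) We have*
$$P_{\rm sing}(J)\ge1-C\varepsilon-(C\varepsilon)^K\log M .$$
*The last term can be omitted if both inequalities in (1) are strict.*

*(ii) Along any sequence of such scenarios with $K\to\infty$ and $\log M=O(K)$, we have $P_{\rm sing}(J)\to1$.*

*Proof:* See Section IV.

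Part (ii) does not require $\varepsilon\to0$, nor any margin in (1). The condition $\varepsilon\le\varepsilon_0$ can be checked in two ways.

First, $\varepsilon(\mathbb T)\le2K\|R\|/(M\sigma^2)$ for any configuration of sources.

Second, if $J$ is at distance $d>0$ from all the true DoAs, then

$$\sup_J\ell\le\frac{\pi^2K\|P_s\|}{\sigma^2M^2d^2}.$$

For fixed $J$ and $d$, and bounded $\|P_s\|/\sigma^2$, this gives $\varepsilon=K/(M|J|)+O(1/M)$. The required limiting ratio $M/K$ is then independent of the signal to noise ratio, and the singular point places every source in an empty sector.

### C. Consistency

We make the following assumptions.

**(As1)** $M,K,N\to\infty$, with $K/N\to\kappa\in(0,\infty)$ and $M/K\to\nu\in(2,\infty)$.

**(As2)** The noise power $\sigma^2$ is fixed, the eigenvalues of $P_s$ stay in a compact subset of $(0,\infty)$, and the true DoAs are at mutual distance at least $2C_0/M$.

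**(As3)** The search domain is $\Theta=\{\theta:A^H(\theta)A(\theta)\ge\lambda I\}$, for a fixed $\lambda\in(0,\lambda_0]$.

The last condition is the uniform version of assumption (As4) in [6]. By Lemma 1, $\bar\theta\in\Theta$.

We say that $\theta$ is *$\delta$-accurate* if all but at most $\delta K$ of its components lie within $\delta/M$ of a true DoA. An estimator is *consistent* if, for every $\delta>0$, it is almost surely $\delta$-accurate for all large $M$.

For $\kappa\ne1$, [6, Theorem 1] states that $\hat\eta_U(\theta)-\bar\eta_U(\theta)\to0$ almost surely along every deterministic sequence in $\Theta$. Writing $\Gamma_\theta=U_\theta^HRU_\theta$, the deterministic equivalent is given, up to a term independent of $\theta$, by

$$M\bar\eta_U(\theta)=(M-\tilde K)\log\operatorname{tr}[P_\theta^\perp R]+\begin{cases}\log\det\Gamma_\theta,&\kappa<1,\\[2pt] \min\limits_{x>0}\{\log\det(\Gamma_\theta+xI)-(K-N)\log x\},&\kappa>1.\end{cases} \tag{3}$$

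The function in braces is convex in $\log x$, and its stationary point is the quantity $|\phi_0(\theta)|$ of [6].

**Theorem 3.** *Assume (As1)–(As3).*

*(i) If $\kappa\notin[2/3,2]$, then $\sup_\Theta|\hat\eta_U-\bar\eta_U|\to0$ almost surely, and every minimizer of $\hat\eta_U$ on $\Theta$ is consistent.*

*(ii) Let $\kappa\in(2/3,2)\setminus\{1\}$, and suppose that for all large $M$ some arc satisfies $\varepsilon(J)\le\varepsilon_0$. Then there is $\delta>0$ such that, with probability tending to one, $\min_\Theta\hat\eta_U=-\infty$ and no minimizer is $\delta$-accurate.*

*(iii) For every $\kappa\in(0,\infty)$, every minimizer of $\hat\eta_E$ on $\Theta$ is consistent.*

*Proof:* See Section V.

The failure in (ii) cannot be seen at finitely many deterministic points. By (15)–(16) below, $\bar\theta$ beats any fixed number of deterministic competitors in $\Theta$ that are not $\delta$-accurate, with probability tending to one. A resolution probability computed from such competitors therefore tends to one. Meanwhile, the probability that some global minimizer is $\delta$-accurate tends to zero.

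## III. Proof of Theorem 1

Consider the triples $(\theta,[z],Y)$ in which $[z]$ is a complex line in the kernel of $Y^HA(\theta)$ if $K\le N$, or of $A^H(\theta)Y$ if $K>N$. For fixed $(\theta,[z])$ this imposes $m$ independent complex linear conditions on $Y$. The triples thus form a smooth manifold of real dimension

$$K+2(\tilde K-1)+2MN-2m=2MN+K-2\Delta-2.$$

If (1) fails, this is less than $2MN$, and the projection on $Y$ has measure zero.

Now let $K\ge2\Delta+2$, and fix $\theta^\circ$ in the given open set. Let $A=A(\theta^\circ)$, and let $\dot A$ have columns $a'(\theta_k^\circ)$. Since $M\ge2K$, the confluent Vandermonde matrix $[A,\dot A]$ has full column rank. We may therefore prescribe $A^HY$ and $\dot A^HY$ freely.

If $K\le N$, let the columns of $Y^HA$ be $e_1,\dots,e_{K-1}$ and $-\sum_{k<K}e_k$. Let the $K$ columns of $Y^H\dot A$ span, over $\mathbb R$, the complex span of $e_K,\dots,e_N$, which has real dimension $2\Delta+2$. The map $(\theta,c)\mapsto Y^HA(\theta)c$ then vanishes at $(\theta^\circ,\mathbf 1)$, and its real differential there is onto.

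If $K>N$, let the first column of $A^HY$ be zero and that of $\dot A^HY$ be $\mathbf 1$. Take the other $N-1$ columns of $A^HY$ to be

$$e_{2l-1}+\mathrm ie_{2l}\quad(1\le l\le\Delta+1),\qquad e_l\quad(2\Delta+2<l\le K).$$

The map $(\theta,v)\mapsto A^H(\theta)Yv$ vanishes at $(\theta^\circ,e_1)$. Its derivatives in $\theta$ span $\mathbb R^K$, and so do the imaginary parts of its directional derivatives in $v$. The differential is again onto.

In both cases, the implicit function theorem gives a singular point near $\theta^\circ$ for every $Y$ in a nonempty open set. This set has positive probability. ∎

## IV. Proof of Theorem 2

We normalize $\sigma^2=1$, and note that (1) implies $K\ge2$ and $m\le M$. Put $b=21\varepsilon/\lambda_0$. Choose $\varepsilon_0\le1/(2C_0)$ so small that $b\le1/12$.

### A. A smoothed count of singular points

Divide $J$ into $2K$ closed arcs of length $w=|J|/(2K)$, and keep every second one, $I_1,\dots,I_K$. Since $Mw\ge1/(2\varepsilon)\ge C_0$, Lemma 1 applies to any $\theta,\theta'\in\prod_kI_k$.

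Draw $\theta$ uniformly from this product, and let $\Pi$ be the orthogonal projection onto the range of $R^{1/2}A(\theta)$. Independently of $X$, define an orthogonal projection $\mathcal P$ of rank $m$ on $\mathbb C^{M\times N}$ as follows.

- If $K\le N$, set $\mathcal PX=uu^HX$, with $u$ a uniform unit vector in the range of $\Pi$.
- If $K>N$, set $\mathcal PX=\Pi Xvv^H$, with $v$ an independent uniform unit vector in $\mathbb C^N$.

Let $\mathcal S$ be the union of the kernels of all possible $\mathcal P$. It is closed by compactness. If $\mathcal PX=0$ then $\theta$ is singular, so $P_{\rm sing}(J)\ge\mathbb P(X\in\mathcal S)$.

For $0\le\tau<1$, define

$$Z_\tau(X)=\mathbb E_{\mathcal P}\Big[(1-\tau)^{-m}\exp\Big(-\frac{\tau}{1-\tau}\|\mathcal PX\|_F^2\Big)\Big]. \tag{4}$$

The integrand is the density of $\mathcal{CN}(0,I-\tau\mathcal P)$ with respect to $\mathcal{CN}(0,I)$. Likelihood ratios of this kind, and their polynomial expansions, are used for negatively spiked models in [11]. Gaussian integration gives

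$$\mathbb EZ_\tau=1,\qquad\mathbb E[Z_\tau Z_{\tau'}]=F(\tau\tau'),\qquad F(s)=\mathbb E\det(I-s\mathcal P\mathcal P')^{-1}=\sum_jf_js^j,$$

where $\mathcal P'$ is an independent copy of $\mathcal P$.

The integrand in (4) is also the generating function of the Laguerre polynomials $L_j^{(m-1)}(\|\mathcal PX\|_F^2)$, whose squared $L^2$ norms are $\binom{j+m-1}{j}$. Thus $Z_\tau=\sum_j\tau^jz_j(X)$ in $L^2$, where $z_j$ is a polynomial of degree at most $2j$ in the real coordinates of $X$. Comparing coefficients shows that the $z_j$ are orthogonal and $\mathbb Ez_j^2=f_j$.

### B. Second moment

The geometry of the array enters through one estimate.

**Lemma 2.** *Let $\Pi'$ be an independent copy of $\Pi$. For $0\le t<1$,*

$$D(t):=\mathbb E\det(I-t\Pi\Pi')^{-1}\le\Big(1+\frac{bt}{\sqrt{1-t}}\Big)^K.$$

*Proof:* See Appendix B.

Let $c_1,\dots,c_K$ be the eigenvalues of $\Pi\Pi'\Pi$ on the range of $\Pi$. Then $D(t)=\sum_jd_jt^j$ with $d_j=\mathbb Eh_j(c)\ge0$, where $h_j$ is the complete homogeneous symmetric polynomial.

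Write $(n)_j=n(n+1)\cdots(n+j-1)$. For a uniform unit vector $u\in\mathbb C^n$ and a matrix $Q\ge0$ with eigenvalues $q$,

$$\mathbb E(u^HQu)^j=\frac{j!}{(n)_j}h_j(q).$$

Indeed, a standard Gaussian vector $g$ satisfies $\mathbb Ee^{tg^HQg}=\det(I-tQ)^{-1}$ for small $t$, and $\mathbb E\|g\|^{2j}=(n)_j$.

If $K>N$, the nonzero eigenvalues of $\mathcal P\mathcal P'$ are the nonzero numbers $c_k|v^Hv'|^2$. If $K\le N$, then $\det(I-s\mathcal P\mathcal P')=(1-s|u^Hu'|^2)^N$. Averaging over the unit vectors gives, respectively,

$$f_j=\frac{j!}{(N)_j}d_j,\qquad f_j=\frac{(N)_j\,j!}{(K)_j^2}d_j .$$

Since $(N+i)(2K-N+i)\le(K+i)^2$, in both cases $f_j\le j!\,d_j/(K-\Delta)_j$. By the beta integral,

$$f_j\le d_j\,p\int_0^1t^j(1-t)^{p-1}dt\qquad\text{for }0<p\le K-\Delta-1. \tag{5}$$

Condition (1) allows $p=K/2$. If both inequalities are strict, it allows $p=(K+1)/2$.

For either choice, sum (5) against $s^j$ and expand the bound of Lemma 2 by the binomial theorem. For $i\le2p-1$, the term of order $i$ is at most

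$$\binom Ki b^ip\int_0^1t^i(1-t)^{p-1-i/2}dt=\frac{K!}{(K-i)!}\,\frac{b^i\,p}{\prod_{l=0}^i(p-i/2+l)}\le\frac{2p\,(2b)^i}{2p-i}\le(i+1)(2b)^i .$$

Here we used $p-i/2+l\ge(K-i+l)/2$ for $l\ge1$. These bounds sum to at most $(1-2b)^{-2}\le1+6b$.

If $p=(K+1)/2$, this covers all the terms. If $p=K/2$, the term $i=K$ remains. Since $(1-t)^{p-1}\le(1-st)^{p-1}$, it is at most $pb^K\int_0^1s(1-st)^{-1}dt$. Taking $s=\tau^2$,

$$\operatorname{var}Z_\tau\le6b+\frac K2b^K\log\frac1{1-\tau}, \tag{6}$$

and the last term is absent in the strict case.

We also need the tail of the series. Take $p=K/2$ and $s\ge1/2$, sum (5) against $s^j$ over $j>r$, and split the integral at $t=1/4$. For $t\le1/4$,

$$\sum_{j>r}d_j(st)^j\le2^{-r}D(2t)\le2^{-r}e^{Kt/4},\qquad(1-t)^{p-1}\le\tfrac43e^{-Kt/2}.$$

For $t>1/4$,

$$(1-t)^{p-1}D(st)\le\frac{(\sqrt{1-st}+bst)^K}{1-st}\le\frac{e^{-K/32}}{1-st}.$$

Integrating, for $\tau^2\ge1/2$,

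$$\mathbb E\Big(Z_\tau-\sum_{j\le r}\tau^jz_j\Big)^2\le3\cdot2^{-r}+Ke^{-K/32}\log\frac1{1-\tau}. \tag{7}$$

### C. From the smoothed count to exact singularities

If $X\notin\mathcal S$, then $Z_\tau\to0$ as $\tau\to1$. In the strict case, Chebyshev's inequality and (6) therefore give $\mathbb P(X\notin\mathcal S)\le24b$, as claimed.

At the endpoints of (1), the bound (6) diverges as $\tau\to1$. The next lemma allows us to stop earlier.

**Lemma 3.** *There is an absolute constant $C_1$ such that $\mathbb P(0<\operatorname{dist}(X,\mathcal S)\le\rho)\le M^{C_1K}\rho$ for all $\rho>0$, where the distance is in Frobenius norm.*

*Proof:* See Appendix C.

Choose $\rho=M^{-C_1K-8}$ and $\tau=1-\rho^3$. If $\operatorname{dist}(X,\mathcal S)>\rho$, then $Z_\tau\le\rho^{-3M}e^{-1/(2\rho)}\le\rho$. Consequently,

$$\mathbb P(X\notin\mathcal S)\le\mathbb P(Z_\tau\le\rho)+\frac1M . \tag{8}$$

By (6), this is at most $24b+CK^2b^K\log M+1/M$. Since $K^2\le3^K$ and $1/M\le\pi\varepsilon$, part (i) follows.

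For part (ii) we use the following zero-one law.

**Lemma 4.** *Let $W_n$ be real functions of standard Gaussian vectors of arbitrary dimensions, with $\mathbb EW_n=1$ and $\sup_n\mathbb EW_n^2<\infty$. Suppose that, for every $r$,*

$$\limsup_n\ \inf_{\deg q\le2r}\mathbb E(W_n-q)^2\le3\cdot2^{-r},$$

*where $q$ ranges over polynomials in the Gaussian coordinates. Then $\mathbb P(|W_n|\le\rho_n)\to0$ for every sequence $\rho_n\to0$.*

*Proof:* See Appendix D.

With our choice of $\tau$, we have $\log\frac1{1-\tau}=O(K\log M)=O(K^2)$. The last terms of (6) and (7) thus tend to zero. Lemma 4 applies to $Z_\tau$, and the right hand side of (8) tends to zero. ∎

## V. Proof of Theorem 3

Again $\sigma^2=1$. The positive constants $c,C$ may now depend on (As1)–(As3), and $M$ is large.

### A. Uniform estimates

Since $\|a(\omega)-a(\omega')\|\le M|\omega-\omega'|$, the components of any $\theta\in\Theta$ are at least $\sqrt{2\lambda}/M$ apart. The large sieve inequality [12] then gives $\|A(\theta)\|^2\le1+2\pi/\sqrt{2\lambda}$. In particular, $\|R\|\le C$.

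Expanding the exponentials yields $\|A(\theta+h)-A(\theta)\|\le\|A(\theta)\|(e^{M\|h\|_\infty}-1)$. Hence, on $\Theta$,

$$\|P_\theta-P_{\theta'}\|\le\min\big(1,\lambda^{-1/2}\|A(\theta)-A(\theta')\|\big)\le CM\|\theta-\theta'\|_\infty .$$

Write $\xi_k(\theta)=\hat\alpha_k(\theta)^{1/2}$ for the singular values of $P_\theta Y/\sqrt N$. For a suitable $C$, the event $\mathcal E=\{\|X\|\le C\sqrt N\}$ has probability at least $1-e^{-cM}$. On $\mathcal E$,

$$|\xi_k(\theta)-\xi_k(\theta')|\le CM\|\theta-\theta'\|_\infty . \tag{9}$$

For $0<x\le1$, a deterministic net of at most $(CM/x)^K$ points of $\Theta$ therefore approximates all the $\xi_k$ to within $x$.

For a fixed Lipschitz function $g$, let $T_g(\theta)=M^{-1}\sum_{k\le\tilde K}g(\xi_k(\theta))$. By Mirsky's inequality, $T_g$ is $C/M$-Lipschitz in $X$. Gaussian concentration gives $\mathbb P(|T_g-\mathbb ET_g|>y)\le2e^{-cM^2y^2}$. A union bound over the net with $x=1/M$ yields

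$$\sup_\Theta|T_g-\mathbb ET_g|=O\big(\sqrt{\log M/M}\big)\quad\text{almost surely}. \tag{10}$$

The $\xi_k$ are bounded on $\mathcal E$. Taking $g(y)=\min(y^2,C)$ and using the law of large numbers for $\operatorname{tr}\hat R$, we obtain

$$\sup_\Theta M^{-1}\big|\operatorname{tr}[P_\theta^\perp(\hat R-R)]\big|\to0\quad\text{almost surely}. \tag{11}$$

Finally, $U_\theta^HY=\Gamma_\theta^{1/2}G$, where $\Gamma_\theta\ge I$ and $G$ is a standard Gaussian $K\times N$ matrix with $\|G\|\le\|X\|$. The unit sphere of $\mathbb C^{\tilde K}$ has an $x$-net of at most $(3/x)^{2\tilde K}$ points. A standard Gaussian vector in $\mathbb C^m$ has norm at most $Cx\sqrt N$ with probability at most $(C'x)^{2m}$. Thus, for each fixed $\theta$ and $0<x\le1$,

$$\mathbb P\big(\xi_{\tilde K}(\theta)\le x,\ \mathcal E\big)\le C^Mx^{2\Delta}. \tag{12}$$

### B. Outside the window

If $\kappa\notin[2/3,2]$, then $2\Delta-K\ge cM$. By (9) and (12),

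$$\mathbb P\big(\min_\Theta\xi_{\tilde K}\le x,\ \mathcal E\big)\le C^MM^Kx^{2\Delta-K}. \tag{13}$$

This is summable for $x=M^{-q}$ with $q$ a large constant. So, almost surely, $\min_\Theta\xi_{\tilde K}\ge M^{-q}$ eventually.

By (12) there is a constant $x_0>0$ such that $\mathbb P(\xi_{\tilde K}(\theta)\le2x_0)\le e^{-cM}$ for each $\theta$. Apply (10) to a cutoff function that equals one on $[0,x_0]$ and vanishes beyond $2x_0$. Uniformly in $\theta$, only $O(\sqrt{M\log M})$ of $\xi_1,\dots,\xi_{\tilde K}$ lie below $x_0$. With $g(y)=2\log\max(y,x_0)$, it follows that

$$\sup_\Theta\Big|\frac1M\sum_{k\le\tilde K}\log\hat\alpha_k-T_g\Big|=O\big(M^{-1/2}\log^{3/2}M\big). \tag{14}$$

By (10), (11) and (14), $\hat\eta_U$ is almost surely within $o(1)$ of a deterministic function, uniformly on $\Theta$. The pointwise theorem of [6] holds along every deterministic sequence, so this function is uniformly within $o(1)$ of $\bar\eta_U$. This proves uniform convergence.

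To locate the minimizers, let $\mu(\theta)=K^{-1}\operatorname{tr}[P_\theta^\perp R_s]$ be the missed signal power per source. Since $R_s\ge cP_{\bar\theta}$ and $A(\theta)A^H(\theta)\le CP_\theta$,

$$K\mu(\theta)\ge c\operatorname{tr}[P_\theta^\perp P_{\bar\theta}]=c\operatorname{tr}[P_{\bar\theta}^\perp P_\theta]\ge c'\sum_k\|P_{\bar\theta}^\perp a(\theta_k)\|^2 .$$

Apply Lemma 1, pairing an angle $\omega$ with its nearest true DoA and every other true DoA with itself. This gives $\|P_{\bar\theta}^\perp a(\omega)\|^2\ge\lambda_0\min(1,M^2\min_l|\omega-\bar\theta_l|^2)$. Therefore, for $\delta\le1$,

$$\theta\text{ is not }\delta\text{-accurate}\ \Longrightarrow\ \mu(\theta)\ge c\delta^3. \tag{15}$$

Let $V$ be an orthonormal basis of the range of $P_\theta^\perp$, and put $y=K\mu/(M-K)$, so that $\operatorname{tr}[P_\theta^\perp R]=(M-K)(1+y)$. For $x\ge0$, Fischer's determinant inequality applied to $R+xI$ gives

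$$\log\det(\Gamma_\theta+xI)\ge\log\det(\Gamma_{\bar\theta}+xI)-\log\det\Big(I+\frac{V^HR_sV}{1+x}\Big).$$

The matrix $V^HR_sV$ has rank at most $K$ and trace $K\mu$. The last log-determinant is thus at most $K\log(1+\mu)$. In both cases of (3), we obtain

$$M\big(\bar\eta_U(\theta)-\bar\eta_U(\bar\theta)\big)\ge(M-K)\log(1+y)-K\log(1+\mu). \tag{16}$$

This holds for every $\kappa\neq1$. After division by $K$, the right hand side converges, uniformly for bounded $\mu$, to

$$(\nu-1)\log\Big(1+\frac{\mu}{\nu-1}\Big)-\log(1+\mu).$$

Because $\nu>2$, this function increases strictly from zero. Uniform convergence forces $\mu\to0$ at the minimizers of $\hat\eta_U$, and (15) completes part (i).

### C. Inside the window

By Theorem 2(ii), with probability tending to one the minimum over $\Theta$ is $-\infty$, and the minimizers are the singular points. It remains to exclude accurate singular points.

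Let $\delta<\sqrt{\lambda/2}$, so that at most one component of $\theta\in\Theta$ lies within $\delta/M$ of a given true DoA. Divide $\mathbb T$ into $\lceil2\pi M/\delta\rceil$ equal cells, each of which also contains at most one component. Classify the $\delta$-accurate vectors by two sets: the true DoAs that have a component within $\delta/M$, and the cells occupied by the remaining components.

There are at most $2^K(C/\delta^2)^{\delta K}\le C'^M$ classes, with $C'$ independent of $\delta$. Up to relabeling, two vectors of the same class differ by at most $2\delta/M$ in each component. Fix a representative of each nonempty class. On $\mathcal E$, by (9), a singular point in the class forces $\xi_{\tilde K}\le C\delta$ at its representative.

By (12), the probability that $\mathcal E$ holds and some $\delta$-accurate point is singular is at most $C^M(C\delta)^{2\Delta}$. Since $\kappa\ne1$, we have $\Delta\ge cM$. The bound is exponentially small for a sufficiently small fixed $\delta$, which proves part (ii).

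### D. The constrained criterion

Minimizing over $P\ge0$ raises the eigenvalues $\hat\alpha_k$ that lie below $s$ to $s$ and keeps the others [3]. Hence $\hat\eta_E(\theta)=\inf_s\hat\Lambda(\theta,s)$, where

$$\begin{aligned}M\hat\Lambda(\theta,s)&=(M-K)\log s+\frac{\operatorname{tr}[P_\theta^\perp\hat R]}s+\sum_{k=1}^K\min_{r\ge s}\Big(\log r+\frac{\hat\alpha_k}r\Big)\\&=M\log s+\frac{\operatorname{tr}\hat R}s-\sum_{k=1}^K\chi(\hat\alpha_k/s),\end{aligned} \tag{17}$$

and $\chi(x)=(x-1-\log x)\mathbf 1_{x\ge1}$ is convex, nondecreasing and $C^1$. Put $\Lambda=\mathbb E\hat\Lambda$.

Each minimum in (17) has $s$-derivative in $[0,1/s]$. The optimal $s$ therefore lies between $\operatorname{tr}[P_\theta^\perp\hat R]/M$ and $\operatorname{tr}[P_\theta^\perp\hat R]/(M-K)$. The same holds for $\Lambda$ with $R$ in place of $\hat R$. By (11), we may restrict $s$ to a fixed compact subinterval of $(0,\infty)$.

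On this interval, $\Lambda$ is uniformly Lipschitz in $s$, and so is $\hat\Lambda$ on $\mathcal E$. Applying (10) to $g(y)=\chi(\min(y^2,C)/s)$ for rational $s$ gives $\sup_\Theta|\hat\eta_E-\inf_s\Lambda|\to0$ almost surely.

Let $\gamma$ and $\bar\gamma$ be the ordered eigenvalues of $\Gamma_\theta$ and $\Gamma_{\bar\theta}$. The latter are the $K$ largest eigenvalues of $R$. Thus $1\le\gamma_k\le\bar\gamma_k$ and $\sum_k(\bar\gamma_k-\gamma_k)=K\mu(\theta)$. The expectation of the last sum in (17) is

$$\Phi_s(\gamma)=\mathbb E\operatorname{tr}\chi\Big(\frac1{Ns}\sum_k\gamma_kg_kg_k^H\Big),$$

with independent standard Gaussian vectors $g_k\in\mathbb C^N$. This is convex in $\gamma$, so its $k$th partial derivative is at least its value at $\gamma_k=0$. By independence and the monotonicity of $\chi'$,

$$\partial_k\Phi_s(\gamma)\ge\frac1{Ns}\mathbb E\operatorname{tr}\chi'\Big(\frac1{Ns}\sum_{l\ne k}g_lg_l^H\Big)\ge0 .$$

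The limiting Marchenko–Pastur law of $N^{-1}\sum_{l\ne k}g_lg_l^H$ has upper edge $(1+\sqrt\kappa)^2$. The middle expression is therefore at least $c$ for all $s\le s_*:=1+\sqrt\kappa$. For these $s$, convexity gives $\Lambda(\theta,s)\ge\Lambda(\bar\theta,s)+c\mu(\theta)$.

For $s>s_*$, the monotonicity of $\Phi_s$ and the first line of (17) give

$$\Lambda(\theta,s)\ge\Lambda(\bar\theta,s)\ge\Lambda(\bar\theta,1)+\frac{M-K}M\Big(\log s+\frac1s-1\Big)\ge\Lambda(\bar\theta,1)+c .$$

Hence $\inf_s\Lambda(\theta,s)-\inf_s\Lambda(\bar\theta,s)\ge c\min(1,\mu(\theta))$. Part (iii) follows from (15). ∎

## VI. Conclusions

For uniform linear arrays with $M\ge2K$, the closed-form UML cost function reaches $-\infty$ with positive probability exactly when $K/2+1\le N\le3K/2-1$. With enough sensors per source and a sector of low leakage, this is its typical behavior, although no pointwise limit theorem reveals it. Under (As1)–(As3), the estimator is consistent for limiting ratios outside the window, and the constrained estimator is consistent for all ratios.

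The constant $\varepsilon_0$ has not been computed, so Theorem 2 gives no numerical probability for small arrays. We have not determined the smallest ratio $M/K$ at which singularities become typical. Theorem 3 also leaves out the ratios $\kappa\in\{2/3,1,2\}$ for $\hat\eta_U$.

## Appendix A: Proof of Lemma 1

We follow Ingham's method of band-limited minorants. Let $\varphi$ be the autocorrelation of a smooth probability density supported in $[-1/2,1/2]$. Then $\varphi$ is even and supported in $[-1,1]$, and its Fourier transform satisfies $0\le\hat\varphi\le1$. Moreover, $\varphi''(0)<0$ and $|\varphi(u)|<\varphi(0)$ for $u\ne0$.

Fix $L\ge1$ so large that the even function $\psi=\varphi+L^{-2}\varphi''$ satisfies $\psi(0)-|\psi(u)|\ge c\min(1,u^2)$ for some $c>0$. Its transform obeys

$$\hat\psi(x)=(1-x^2/L^2)\hat\varphi(x)\le\mathbf 1_{|x|<L}.$$

Set $C_0=2L$ and $\delta=C_0/M$. The hypothesis forces $\delta\le\pi$. The weights $q_n=\hat\psi\big(\delta(n-\frac{M-1}2)\big)$ are at most one for $0\le n\le M-1$, and nonpositive for all other integers. By Poisson summation,

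$$\Big|\frac1M\sum_{n\in\mathbb Z}q_ne^{\mathrm in\omega}\Big|=\frac\pi L|\psi(\omega/\delta)|\quad(|\omega|\le\pi),\qquad\frac1M\sum_{n\in\mathbb Z}q_n=\frac\pi L\psi(0).$$

Terms from different pairs are therefore orthogonal for these weights, and

$$\begin{aligned}\|A(\theta)x+A(\theta')y\|^2&\ge\frac1M\sum_{n\in\mathbb Z}q_n\Big|\sum_k(x_ke^{\mathrm in\theta_k}+y_ke^{\mathrm in\theta_k'})\Big|^2\\&\ge\frac\pi L\sum_k\Big(\psi(0)-\big|\psi(|\theta_k-\theta'_k|/\delta)\big|\Big)(|x_k|^2+|y_k|^2).\end{aligned}$$

This proves the second claim. For $y=0$, the weighted sum equals $\frac\pi L\psi(0)\|x\|^2$, which proves the first. ∎

## Appendix B: Proof of Lemma 2

Let $\theta,\theta'$ generate $\Pi,\Pi'$. Put $B=R^{1/2}A(\theta')$, $G=B^H\Pi B$ and $H=B^H(I-t\Pi)B$. Then

$$\det(I-t\Pi\Pi')^{-1}=\frac{\det B^HB}{\det H}=\det(I+tH^{-1}G).$$

For every $y$,

$$y^HHy=(1-t)\|By\|^2+t\min_x\|R^{1/2}(A(\theta)x+A(\theta')y)\|^2 .$$

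Since $R\ge I$, Lemma 1 gives $H\ge\lambda_0\operatorname{diag}(r_k)$, where

$$r_k=\max\big\{1-t,\ \min(1,M^2|\theta_k-\theta_k'|^2)\big\}.$$

By monotonicity of the determinant and Hadamard's inequality,

$$\det(I+tH^{-1}G)\le\prod_k\Big(1+\frac{t\,G_{kk}}{\lambda_0r_k}\Big). \tag{18}$$

Condition on $\theta$. The factors in (18) are then independent, because the $k$th depends only on $\theta'_k$. Let $\beta=1+\sup_J\ell$, so that $G_{kk}\le\beta$. Separating the cases $r_k=1$ and $r_k<1$,

$$\mathbb E\frac{G_{kk}}{r_k}\le\mathbb EG_{kk}+\frac\beta w\int_{\mathbb R}\frac{d\omega}{\max(1-t,M^2\omega^2)}=\mathbb EG_{kk}+\frac{4\beta}{Mw\sqrt{1-t}}.$$

Moreover, $\sum_k\mathbb EG_{kk}=\operatorname{tr}[\Pi R^{1/2}SR^{1/2}]$, where

$$S=\frac1w\int_{\cup I_k}a(\omega)a^H(\omega)\,d\omega\le\frac{2\pi}{Mw}I .$$

Since $\Pi$ has rank $K$, this trace is at most the sum of the $K$ largest eigenvalues of $S^{1/2}RS^{1/2}=S+S^{1/2}R_sS^{1/2}$. That sum is at most $K\|S\|+\operatorname{tr}[R_sS]$. Using $w=|J|/(2K)$, we conclude that

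$$\frac1K\sum_k\mathbb E\frac{G_{kk}}{r_k}\le\frac{2\pi}{Mw}+\frac2{|J|}\int_J\ell+\frac{4\beta}{Mw\sqrt{1-t}}\le\frac{21\varepsilon}{\sqrt{1-t}}.$$

Take expectations in (18) and apply the arithmetic-geometric mean inequality. ∎

## Appendix C: Proof of Lemma 3

Let $g(X)=\operatorname{dist}(X,\mathcal S)=\min_{\mathcal P}\|\mathcal PX\|_F$. We first show that every real line meets every sublevel set $\{g\le y\}$ in at most $M^{CK}$ intervals.

Write $B=R^{1/2}A(\theta)$. The inequality $g(X)\le y$ means that, for some $\theta\in\prod_kI_k$, the relevant system below has a solution:

$$\begin{aligned}&\|Bc\|^2=1,\quad\|X^HBc\|^2\le y^2&&(K\le N),\\&\|v\|^2=1,\quad B^H(Xv-Bc)=0,\quad\|Bc\|^2\le y^2&&(K>N).\end{aligned}$$

Take as unknowns the coordinate on the line, the numbers $\cos\theta_k$ and $\sin\theta_k$, and the real and imaginary parts of $c$ and, if $K>N$, of $v$. Each condition $\theta_k\in I_k$ is a linear inequality on the unit circle. After adding slack variables, we have a real algebraic set in $n=O(K)$ variables, defined by polynomials of degree at most $d=O(M)$. By Milnor's theorem [13], it has at most $d(2d-1)^{n-1}\le M^{CK}$ connected components. The same bound holds for its projection on the line.

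The function $g$ is 1-Lipschitz, with $\|\nabla g\|=1$ almost everywhere outside $\mathcal S$. Summing over the $2MN$ real coordinates,

$$\mathbb P(0<g\le\rho)\le\sum_i\mathbb E\big[|\partial_ig|\,\mathbf 1_{g\le\rho}\big].$$

On a line parallel to the $i$th axis, the area formula gives

$$\int|\partial_ig|\,\mathbf 1_{g\le\rho}=\int_0^\rho\#\{g=y\}\,dy .$$

For almost every $y$, the derivative along the line exists and is nonzero at each point of $\{g=y\}$. These points are then endpoints of the intervals counted above, so the integral is at most $2M^{CK}\rho$. The density of each coordinate is less than one. Fubini's theorem yields the bound $4MN\,M^{CK}\rho$, and $N\le M$. ∎

## Appendix D: Proof of Lemma 4

We use the Gaussian rotation of Maurey and Pisier, which Kane [14] applied to polynomials. Let $X_n'$ be an independent copy of the underlying Gaussian vector $X_n$, and set

$$g_n(\phi)=W_n(X_n\cos\phi+X_n'\sin\phi).$$

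This is a random element of $L^2(\mathbb T)$, with the measure normalized to one. The argument of $W_n$ is standard Gaussian for each $\phi$, and the arguments at $\phi$ and $\phi+\pi/2$ are independent.

The substitution turns a polynomial of degree $2r$ into a trigonometric polynomial of degree at most $2r$. Hence $\sup_n\mathbb E\|g_n\|^2<\infty$ and

$$\limsup_n\mathbb E\sum_{|l|>2r}|\hat g_n(l)|^2\le3\cdot2^{-r}.$$

The sequence is therefore tight in $L^2(\mathbb T)$. It suffices to prove the claim along a subsequence that converges in law to some $g$.

By Fatou's lemma, $g$ satisfies the same tail bound. Thus $\sum_l2^{|l|/4}|\hat g(l)|^2<\infty$ almost surely, and $g$ is real analytic. It either vanishes identically or has finitely many zeros. Let $\pi_0=\mathbb P(g\equiv0)$. The variables $\hat g_n(0)$ have mean one and bounded second moments, so $\mathbb E\hat g(0)=1$ and $\pi_0<1$.

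Let $\zeta_\delta(x)=\max(0,1-|x|/\delta)$. By independence,

$$\mathbb E\int\zeta_\delta(g_n(\phi))\,\zeta_\delta(g_n(\phi+\pi/2))\,d\phi=\Big(\mathbb E\int\zeta_\delta(g_n(\phi))\,d\phi\Big)^2 .$$

Both integrals are bounded continuous functionals on $L^2(\mathbb T)$, so the identity passes to $g$. Letting $\delta\to0$ gives $\pi_0=\pi_0^2$, and therefore $\pi_0=0$. Finally, for every $\delta>0$,

$$\limsup_n\mathbb P(|W_n|\le\rho_n)\le2\,\mathbb E\int\zeta_\delta(g(\phi))\,d\phi .$$

The right hand side tends to $2\pi_0=0$ as $\delta\to0$. ∎
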